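\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\ph}{\varphi}
\newcommand{\sw}{P_{\rm SW}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Cutoff for Swendsen--Wang dynamics on the square with free boundary at all temperatures below the critical one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
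\maketitle

\begin{abstract}
We determine the mixing time of the Swendsen--Wang dynamics for the $q$-state Potts model on the $L\times L$ square with free boundary, up to a factor $1+o(1)$, for every integer $q\ge2$ and every fixed temperature below the critical one. The dynamics has cutoff at time $\kappa\log n$, where $n=L^2$ and $\kappa$ is the largest of three numbers. Two of them are given by the spectral gaps of the dynamics in the plane and in the half-plane. The third is $1/\log\frac q{q-1}$ and comes from large droplets. At low enough temperatures the third number is the largest, so that the leading term of the mixing time does not depend on the temperature.
\end{abstract}

\tableofcontents

\section{Introduction and results}

This paper concerns the time that the Swendsen--Wang dynamics needs to reach equilibrium in the ordered phase of the planar Potts model. Let $\Z_L^2=(V,E)$ be the square grid on $V=\{1,\dots,L\}^2$, with free boundary, and let $n=L^2$. For an integer $q\ge2$ and an inverse temperature $\beta>0$, the \emph{Potts measure} on colorings $\sigma\in\{1,\dots,q\}^V$ is
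\[
\pi(\sigma)\;\propto\;e^{\beta|E(\sigma)|},
\]
where $E(\sigma)$ is the set of monochromatic edges. The critical point is $\beta_c(q)=\log(1+\sqrt q)$.

A step of the \emph{Swendsen--Wang (SW) dynamics} \cite{SW} keeps each edge of $E(\sigma)$ independently with probability $p=1-e^{-\beta}$, and then gives independent uniform colors to the components of the resulting graph. We write $\sw$ for its transition matrix and $\lambda(\sw)$ for its spectral gap. The mixing time $\tmix(\eps)$ is the first time at which the total variation distance to $\pi$ is at most $\eps$ for every initial state. There is \emph{cutoff} if the leading term of $\tmix(\eps)$ as $L\to\infty$ is the same for all $\eps\in(0,1)$.

Ullrich \cite{U} proved that the dynamics is rapidly mixing for all $\beta\ne\beta_c(q)$. For $\beta>\beta_c(q)$ his theorem states that $\lambda(\sw)\ge c/(n^2\log n)$, which gives mixing time $O(n^3\log n)$. The work of Blanca and Sinclair \cite{BS} improved this to $O(n^2\log^2n)$. Blanca, Caputo, Parisi, Sinclair and Vigoda \cite{BCPSV} obtained $O(n\log n)$ and posed the bound $O(\log n)$ as an open problem. To our knowledge theirs is the best published bound that covers all $\beta>\beta_c(q)$. For results at sufficiently large $\beta$ see Martinelli \cite{M} and Blanca and Gheissari \cite{BG}, and for the critical point see \cite{GL}.

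More is known at high temperatures. The mixing time is $\Theta(\log n)$ for all $\beta<\beta_c(q)$ \cite{BCPSV}. For sufficiently small $\beta$, Nam and Sly \cite{NS} proved cutoff on the torus at time $\log n/(2\log(1/\rho))$, where $1-\rho$ is the spectral gap in infinite volume. They conjectured cutoff at every non-critical temperature. At low temperatures, the only cutoff result for the SW dynamics that we found in the literature is that of Blanca and Song \cite{BSo} for the complete graph.

We prove cutoff on $\Z_L^2$ for all $\beta>\beta_c(q)$ and find its location. To state the result, let $\mu^{(2)}$ and $\mu^{(1)}$ be the free random-cluster measures with parameters $p,q$ on the plane $\Z^2$ and on the half-plane $\Z\times\mathbb N$, respectively. Let $P^{(d)}$ be the corresponding SW operator on edge configurations. Let $\rho_d$ be its norm on the functions of mean zero in $L_2(\mu^{(d)})$, so that $1-\rho_d$ is its spectral gap.

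\begin{theorem}\label{th:main}
Let $q\ge2$ be an integer and $\beta>\beta_c(q)$. Then $\rho_1,\rho_2<1$, and for every $\eps\in(0,1)$ the Swendsen--Wang dynamics on $\Z_L^2$ satisfies
\[
\lim_{L\to\infty}\frac{\tmix(\eps)}{\log n}\;=\;\kappa\;:=\;
\max\left\{\frac1{\log\frac q{q-1}},\ \frac1{2\log(1/\rho_2)},\ \frac1{4\log(1/\rho_1)}\right\}.
\]
\end{theorem}

One ingredient of the proof is the following bound. Its first part was conjectured in \cite{U}.

\begin{theorem}\label{th:gap}
Let $q\ge2$ be an integer, $\beta>\beta_c(q)$ and $\rho_0:=\sup_L\,(1-\lambda(\sw))$. Then $\rho_1,\rho_2\le\rho_0<1$. Moreover, $\limsup_{\beta\to\infty}\rho_0\le1-1/q$.
\end{theorem}

Thus $\rho_0^2<1-1/q$ for large $\beta$, and Theorem~\ref{th:main} becomes explicit.

\begin{corollary}
For every integer $q\ge2$ there is $\beta_0(q)<\infty$ such that, for all fixed $\beta\ge\beta_0(q)$ and $\eps\in(0,1)$,
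\[
\tmix(\eps)\;=\;(1+o(1))\,\frac{\log n}{\log\frac q{q-1}} .
\]
For the Ising model this is $(1+o(1))\log_2n$.
\end{corollary}

In this range the cutoff occurs strictly later than the high-temperature formula of \cite{NS} would predict. The reason is that a large droplet survives a step if it receives a color different from that of its surroundings, which has probability $1-1/q$. One can start with $n^{1-o(1)}$ droplets, and a single survivor reveals that the chain has not mixed. The other two terms in $\kappa$ come from small perturbations in the bulk and along the sides.

The main work is to show that nothing decays more slowly. Section~\ref{sec:prelim} collects definitions and known results. In Section~\ref{sec:interfaces} we show that long interfaces cause a loss of entropy as long as any two clusters have a fixed chance to receive the same color. This chance persists after conditioning on any event of probability greater than $1-1/q$. In Section~\ref{sec:loss} we deduce that a large local density becomes much smaller in one step with probability almost $1/q$, and we prove Theorem~\ref{th:gap}. In Section~\ref{sec:cutoff} we show that moderate local densities decay at the spectral rate, whatever the state of the rest of the system, and we prove Theorem~\ref{th:main}. We do not estimate the cutoff window, and we make no claim for $\beta\le\beta_c(q)$ or for other boundary conditions.

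\section{Detailed introduction}\label{sec:prelim}

In this section we fix the notation, state the results that we take from the literature, and show that the dynamics is nearly local. Throughout, $q\ge2$ and $\beta>\beta_c(q)$ are fixed. The constants $c,C>0$ may change from line to line. They depend only on $q$, $\beta$ and fixed auxiliary parameters.

\subsection{The models and the dynamics}

The joint measure of Edwards and Sokal \cite{ES} is
\[
\nu(\sigma,A)\;\propto\;\Bigl(\frac p{1-p}\Bigr)^{|A|}\,\ind\bigl(A\subset E(\sigma)\bigr).
\]
Its marginals are $\pi$ and the \emph{random-cluster measure} $\mu(A)\propto(\frac p{1-p})^{|A|}q^{c(A)}$, where $c(A)$ is the number of \emph{clusters}, i.e.\ components of $(V,A)$. Edges in $A$ are \emph{open}, the others are \emph{closed}. We use the FKG inequality, the finite energy property and planar duality as presented in \cite{G}.

We work with the SW dynamics on edge configurations, $Pf=\nu[\,\nu[f|\sigma]\,|A]$. It is self-adjoint and positive semidefinite on $L_2(\mu)$. The matrices $P$ and $\sw$ are the two products of the same two stochastic matrices. Hence they have the same gap, and their mixing times differ by at most one. A \emph{density} is a non-negative function of mean one. If the chain starts with density $f$ with respect to $\mu$, its density at time $t$ is $P^tf$.

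A \emph{face} is one of the $(L-1)^2$ unit squares of $\Z_L^2$. The outer face is included only where we say so. Distances are taken in the maximum norm, and the \emph{box} $B(x,r)$ is the set of faces within distance $r$ of the face $x$. For a set $U$ of faces, let $E_U$ be the set of edges that border a face of $U$, and let $X_U$ be the set of endvertices of the edges in $E\setminus E_U$. A function \emph{ignores} $U$ if it depends only on $A\setminus E_U$. Put
\[
\mu_Uf=\mu[f\,|\,A\setminus E_U],\qquad
S_Uf(A)=\max_{A'\setminus E_U=A\setminus E_U}f(A'),\qquad N_U(f)=\mu[S_Uf].
\]
We write $\mu_x$ for $\mu_{\{x\}}$.

A \emph{dual path} is a sequence of faces in which consecutive faces share a closed edge. \emph{Dual clusters} are defined accordingly. A face has a \emph{$k$-arm} if a dual path leads from it to a face at distance $k$.

The letter $\ell$ always denotes a sufficiently large integer, the \emph{scale}, and $w=\ell^3$. We write $M(U)$ for the number of faces in $U$ that have an $\ell$-arm. We write $\eps_\ell$ for any quantity of absolute value at most $e^{-c\ell}$. A box $\La=B(x,r)$ is \emph{admissible} if $r\le\min\{\ell^{300},L/5\}$, and we then put
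\[
\La'=B(x,r-w),\qquad \La''=B(x,r-2w).
\]
All radii are assumed to be non-negative. A box of radius at most $L/5$ touches at most two sides of $\Z^2_L$, and these are adjacent. For such boxes we use two standard consequences of planar duality.
\begin{itemize}
\item[(P1)] Let $\La=B(x,r)$, and let $F$ be a single edge of $E_\La$ or the set $E_{B(x,r')}$ with $r'<r$. Suppose that $k$ distinct clusters of $(A\cap E_\La)\setminus F$ join an endvertex of an edge of $F$ to $X_\La$. Then $k-1$ disjoint dual paths lead from faces bordered by $F$ to faces at distance $r$ from $x$.
\item[(P2)] If $M(\La)=0$, then $\La\setminus\La'$ contains an open circuit, or an open path with both ends on the boundary of $\Z_L^2$, that separates $\La'$ from the faces outside $\La$.
\end{itemize}

\subsection{Entropy}

Let $g$ and $\ph$ be densities with respect to a reference measure with expectation $\mathbb E$. We write
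\[
\KL(g|\ph)=\mathbb E\Bigl[g\log\frac g\ph\Bigr],\qquad \Ent(g|\cG)=\KL\bigl(g\,\big|\,\mathbb E[g|\cG]\bigr).
\]
The quantity $\Ent(g|\cG)$ is the minimum of $\KL(g|\ph)$ over $\cG$-measurable densities $\ph$, so it decreases when $\cG$ grows. For the reference measure $\mu$, a set $F$ of edges and a set $U$ of faces, put
\[
D_F(f)=\Ent(f\,|\,A\setminus F),\qquad D_U(f)=D_{E_U}(f).
\]

For a random variable $Y$, let $H(Y|\cG)$ be the relative entropy of the conditional law of $Y$ under $g$ with respect to its conditional reference law, averaged under $g$. Besides the chain rule, data processing and Pinsker's inequality, we use two facts. The first is
\begin{equation}\label{eq:convex}
H(Y|\cG)\le H(Y|\cG')
\end{equation}
whenever $\cG\subset\cG'$ and the reference law of $Y$ given $\cG'$ is $\cG$-measurable. The second is
\begin{equation}\label{eq:entineq}
\mathbb E[gZ]\le\Ent(g|\cG)+\log\max\mathbb E[e^Z|\cG].
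\end{equation}
The next lemma is a case of the tensorization lemma of Caputo and Parisi \cite[Lemma~3.2]{CP}.

\begin{lemma}\label{lem:tensor}
Let the reference measure be the law of independent pairs $(Y_i,Z_i)$. Suppose that their laws belong to a fixed finite family of laws on finite sets, and that for each of them alternate resampling of the two coordinates is irreducible. Then $\Ent g\le C\,(\Ent(g|Y)+\Ent(g|Z))$, where $C$ depends only on the family.
\end{lemma}

\begin{proof}
For one pair, combine the logarithmic Sobolev inequality of the chain that resamples a random coordinate with $\Var\sqrt g\le\Ent g$. In general, the chain rule gives
\[
\Ent g\le C\sum_i\bigl(H(Z_i|Y_{\le i},Z_{<i})+H(Y_i|Z_{\le i},Y_{<i})\bigr).
\]
By \eqref{eq:convex} we may replace $Y_{\le i}$ by $Y$ and $Z_{\le i}$ by $Z$. A second use of the chain rule gives the claim.
\end{proof}

\subsection{Known results}

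The dual of $\mu$ is a subcritical random-cluster measure. Beffara and Duminil-Copin \cite{BDC} proved exponential decay of its connectivities in infinite volume. Alexander \cite{A04} showed that this implies uniform exponential decay in rectangles with arbitrary boundary conditions. In our notation this reads as follows.

\begin{theorem}\label{th:decay}
For all $L$, $x$ and $k$ we have $\mu(x\text{ has a $k$-arm}\mid A\setminus E_{B(x,k)})\le Ce^{-ck}$.
\end{theorem}

By monotonicity, constants that work for one $\beta$ work for all larger $\beta$.

Let $\La$ be admissible, and let $B(z,\ell)\subset\La$ for all $z\in U$. Split $U$ into $(2\ell+2)^2$ classes in each of which the sets $E_{B(z,\ell)}$ are disjoint. Theorem~\ref{th:decay} and H\"older's inequality give
\begin{equation}\label{eq:moment}
\mu_\La\bigl(M(U)>0\bigr)\le\eps_\ell,\qquad
\mu_\La\exp\bigl(M(U)/(2\ell+2)^2\bigr)\le1+\eps_\ell .
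\end{equation}

The usual monotone coupling, which explores the dual clusters of the outermost faces of $\La$, shows that the law of $A\cap E_{\La'}$ given $A\setminus E_\La$ varies with the condition by at most $\eps_\ell$ in total variation. In particular $\mu$, seen from the center or from the middle of a side, converges to $\mu^{(2)}$ or $\mu^{(1)}$. Put $\mu^{(0)}=\mu$ and $P^{(0)}=P$. Say that a box has \emph{type $d\in\{0,1,2\}$} if it touches at most $2-d$ sides of $\Z_L^2$. After the obvious identification of edges we obtain:
\begin{itemize}
\item[(M)] If $\La$ is admissible and has type $d$, then the law of $A\cap E_{\La'}$ given $A\setminus E_\La$ is within total variation distance $\eps_\ell$ of its law under $\mu^{(d)}$.
\end{itemize}

Let $\nu^\dag$ be the joint measure of the dual model. It is a law of pairs $(\tau,A)$, where $A\sim\mu$ and $\tau$ colors all faces, including the outer one. Given $A$, the coloring $\tau$ is uniform subject to agreeing across closed edges. Given $\tau$, the edges are independent. The law of $\tau$ is a Potts measure at an inverse temperature $\beta^*<\beta_c(q)$. This model satisfies strong spatial mixing on squares, and on unions of squares of a grid with a suitable fixed mesh \cite{BDC,A98,MOS,MO}. We need two consequences. The first is due to \cite{MOS}, and the second is \cite[Theorem~2.3]{CP}.

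\begin{theorem}\label{th:dual}
For the Potts model at $\beta^*<\beta_c(q)$ the following hold uniformly in the boundary colors.
\begin{itemize}
\item[(i)] The heat-bath dynamics on a square $U$ satisfies $\tmix(1/4)\le C|U|^2$.
\item[(ii)] On any finite union of grid squares, $\Ent g\le C\,(\Ent(g|\tau_{\rm even})+\Ent(g|\tau_{\rm odd}))$.
\end{itemize}
\end{theorem}

For large $\beta$ the dual model satisfies Dobrushin's condition, so the constant in (i) is then uniform in $\beta$. When we work in an admissible box, we align the grid with the corner of $\Z_L^2$ nearest to its center.

Finally, Blanca and Sinclair \cite{BS} proved that the single-edge heat-bath dynamics for $\mu$ has mixing time $O(n\log n)$. Its inverse gap is therefore $O(n\log n)$, which implies
\begin{equation}\label{eq:poincare}
\Var_\mu g\le C\log n\sum_x\|g-\mu_xg\|_2^2 .
\end{equation}

\subsection{Locality}

Let $a$ depend only on the edges in $E_{B(x,r)}$, and let $b$ ignore $B(x,r')$. Define
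\[
Qa(A)=Pa\bigl(A\cup(E\setminus E_{B(x,r+w)})\bigr),\qquad
Q'b(A)=Pb\bigl(A\cup E_{B(x,r'-w)}\bigr).
\]
These are Markov operators. When we iterate them, the radius changes by $w$ each time.

\begin{lemma}\label{lem:local}
Let the boxes involved be admissible. On $\{M(B(x,r'))=0\}$ we have $Pb=Q'b$. On $\{M(B(x,r+w))=0\}$ we have $Pa=Qa$, and also $P(ab)=Pa\cdot Pb$ if $r'\ge r+w$.
\end{lemma}

\begin{proof}
Take the open separating path from (P2). The edges on one side of it do not affect the partition into clusters of the vertices on the other side. This gives the first two identities. By the symmetry of the colors we may fix the color of the cluster of the path. Every other cluster lies on one side, so the new edges on the two sides are independent.
\end{proof}

The operators $P^{(1)}$ and $P^{(2)}$ are defined by the same two steps as $P$. The lemma holds for them too, with the same $Q$ on boxes of type $d$. By (M) and \eqref{eq:moment}, $\mu[a_1Pa_2]\to\mu^{(d)}[a_1P^{(d)}a_2]$ for local functions $a_1,a_2$. Hence $P^{(d)}$ is self-adjoint and positive semidefinite, and $\rho_d\le\rho_0$.

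Suppose that $|a|\le1$ and that $B(x,r+tw)$ is admissible of type $d$. Replacing $P^{(d)}$ by $Q$ one step at a time gives
\begin{equation}\label{eq:Ltwo}
\mu^{(d)}\bigl[(Q^ta-\mu^{(d)}a)^2\bigr]\le\rho_d^{2t}+\eps_\ell .
\end{equation}

The next lemma says that equilibrium inside a box persists, whatever the configuration outside.

\begin{lemma}\label{lem:N}
If $\La$ is admissible and $f\ge0$, then $N_{\La'}(Pf)\le(1+\eps_\ell)N_\La(f)$.
\end{lemma}

\begin{proof}
Replacing $f$ by $S_\La f$, we may assume that $f$ ignores $\La$. Write configurations as $(\omega,\xi)$ with $\omega\subset E_\La$ and $\xi\subset E\setminus E_\La$. Put $F=E_{\La'}$ and $\omega^0=\omega\setminus F$.

Let $K(\omega,\xi;\xi')$ be the probability that a step from $(\omega,\xi)$ produces $\xi'$ outside $E_\La$. Since the edges are independent given $\sigma$, the product $\mu(\omega,\xi)K(\omega,\xi;\xi')$ is symmetric in $\xi$ and $\xi'$. Thus
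\[
Pf(\omega,\xi')=\sum_\xi f(\xi)\,\frac{\mu(\omega,\xi)}{\mu(\omega,\xi')}\,K(\omega,\xi;\xi').
\]

Let $k$ clusters of $\omega^0$ join $F$ to $X_\La$, and put $\Delta=\max\{k-1,0\}$. Let $c_X$ count the clusters that meet $X_\La$. If $\tilde\omega\setminus F=\omega^0$, then
\[
0\le c_X(\omega^0,\xi)-c_X(\tilde\omega,\xi)\le\Delta\qquad\text{for every }\xi .
\]
The new outer edges depend only on the colors on $X_\La$, and each compatible coloring of $X_\La$ has probability $q^{-c_X}$. Therefore $K(\tilde\omega,\xi;\xi')\le q^\Delta K(\omega^0,\xi;\xi')$. The ratio $\mu(\tilde\omega,\xi)/\mu(\tilde\omega,\xi')$ depends on $\tilde\omega$ only through the factor $q^{c_X(\tilde\omega,\xi)-c_X(\tilde\omega,\xi')}$. It follows that
\[
\mu(\omega,\xi')\,S_{\La'}Pf(\omega,\xi')\le q^{3\Delta}\sum_\xi f(\xi)\,\mu(\omega,\xi)\,K(\omega^0,\xi;\xi').
\]
Summation gives $N_{\La'}(Pf)\le\mu[fq^{3\Delta}]$. With $\La=B(x,r)$, (P1) gives $\Delta\le2M(B(x,r-\ell))/w$. The claim now follows from \eqref{eq:moment}.
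\end{proof}

Let $g$ and $\ph$ be densities, and let $\ph$ ignore $\La$. Comparing $g$ with the normalization of $S_{\La'}P\ph$, we obtain
\begin{equation}\label{eq:KLP}
D_{\La'}(g)\le\KL(g|P\ph)+\eps_\ell .
\end{equation}

\section{Interfaces}\label{sec:interfaces}

In this section we bound the amount of long dual paths by a loss of entropy. Call a density $g$ with respect to $\nu$ \emph{$\delta$-fair} if, under $g\nu$ and given $A$, any two vertices have the same color with probability at least $\delta$. For example, a density that depends only on $A$ is $1/q$-fair. Put
\[
\Pi_\La(g)=\Ent(g\,|\,\sigma,A\setminus E_\La)+\Ent(g\,|\,A).
\]

\begin{theorem}\label{th:interface}
Fix $\delta>0$. If $\La=B(x,r)$ is admissible and $g$ is $\delta$-fair, then
\[
\nu\bigl[g\,M(B(x,r-w/2))\bigr]\le C\,\Pi_\La(g)+\eps_\ell .
\]
\end{theorem}

\subsection{Two lemmas on the equilibrium}

Let $\cG_U$ be generated by $A\setminus E_U$ and the colors on $X_U$. Given $\cG_U$, the law of $A\cap E_U$ under $\nu$ is $\mu(\,\cdot\,|A\setminus E_U)$, reweighted by a function of the partition of $X_U$ into clusters.

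\begin{lemma}\label{lem:enclosed}
Let $\La=B(y,r)$ and $k\le r\le L/5$. Then
\[
\nu(y\text{ has a $k$-arm but no $r$-arm}\mid\cG_\La)\le Ce^{-ck}.
\]
\end{lemma}

\begin{proof}
Let $W$ be the union of the dual clusters of all faces at distance at least $r$ from $y$. Condition also on $W$ and $A\cap E_W$. This imposes no restriction on the other edges. By (P1), changing an edge outside $E_W$ does not change the partition of $X_\La$. So the edges outside $E_W$ have law $\mu(\,\cdot\,|A\cap E_W)$.

All edges between $W$ and the other faces are open. In the dual configuration the two parts therefore meet only in the outer face, and the dual weight factorizes. Hence the law above equals $\mu(\,\cdot\,|E_W\subset A)$. The event requires $y\notin W$, and the bound follows from the FKG inequality and Theorem~\ref{th:decay}.
\end{proof}

The next lemma says that a long dual path typically forces two vertices, which can be read off from $A$, to have different colors. The use of a surface-order cost to limit the length of interfaces appears in \cite{CDIV}. The counting over several scales is in the spirit of \cite{AB}.

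\begin{lemma}\label{lem:bad}
For every $\eps>0$ there is $R$ with the following property. For $L\ge100R$ and every face $x$ there is an event $\mathcal B_x$, determined by the edges and colors in $B(x,5R)$, such that:
\begin{itemize}
\item[(i)] $\nu(\mathcal B_x\mid\cG_{B(x,5R)})\le\eps$.
\item[(ii)] If a face of $B(x,R)$ has a $4R$-arm in $A$, then there are vertices $v_1,v_2$, depending only on $A$, such that $(\sigma,A)\in\mathcal B_x$ whenever $A\subset E(\sigma)$ and $\sigma(v_1)=\sigma(v_2)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first fix a large integer $m$, and then let $s_m$ be a large multiple of $10$. Put $s_{j-1}=s_j^2$ and $R=s_0^2$. A face $z$ is \emph{deep} if $B(z,3s_0)$ touches no side of $\Z_L^2$.

\smallskip
\emph{The event.} For $s\in\{s_0,\dots,s_m\}$, let $\mathcal E(z,s)$ be the following event. By changing at most $100s$ vertex colors in $B(z,s^2)$ and edges in $E_{B(z,s^2+1)}$, one can reach a pair of positive $\nu$-measure in which $z$ has an $s^2/10$-arm but no $2s^2$-arm. There are at most $e^{Cs\log s}$ such changes, and each alters the weight by a factor of at most $e^{Cs}$. By Lemma~\ref{lem:enclosed},
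\[
\nu\bigl(\mathcal E(z,s)\mid\cG_{B(z,2s^2)}\bigr)\le e^{Cs\log s-cs^2}\le e^{-s}.
\]

For deep $z$, let $\mathcal T(z)$ be the event that $B(z,s_0)$ contains $h=\lceil(4/3)^ms_0/s_m\rceil$ faces with $s_m/2$-arms and mutual distances greater than $2s_m$. Put $\La=B(z,2s_0)$. Closing the $O(s_0)$ edges of $E_\La$ that meet $X_\La$ costs a factor $e^{Cs_0}$. It does not affect $\mathcal T(z)$, and it fixes the partition of $X_\La$. Theorem~\ref{th:decay} then gives
\[
\nu(\mathcal T(z)\mid\cG_\La)\le e^{Cs_0}\bigl(Cs_0^2e^{-cs_m}\bigr)^h\le e^{-s_0}.
\]
Here $c$ and $C$ do not depend on $m$, and the last inequality holds if first $m$ and then $s_m$ is large.

Let $\mathcal B_x$ be the union of all these events over $z\in B(x,3R)$. Its conditional probability is at most $C(m+2)R^2e^{-s_m}$, which proves (i).

\smallskip
\emph{Cutting off a dual cluster.} Let $z$ have a $k$-arm, where $s^2/10\le k\le s^2$. Let $\mathcal K$ be the set of faces joined to $z$ by dual paths within $B(z,k)$. Let $\Gamma$ be the circuit or path of edges between $B(z,k)$ and the other faces. We say that $(z,k)$ \emph{can be cut} if two conditions hold:
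\begin{itemize}
\item the edges of $\Gamma$ that border $\mathcal K$ lie in two subpaths $\Gamma_1,\Gamma_2$ with at most $7s$ edges each;
\item either $B(z,k)$ does not touch the boundary of $\Z_L^2$, or both subpaths touch it.
\end{itemize}
We claim that there are then vertices $v_1,v_2$ as in (ii), with $\mathcal E(z,s)$ in place of $\mathcal B_x$.

Every edge between $\mathcal K$ and another face is open or lies in $\Gamma_1\cup\Gamma_2$. Choose a minimal set $T$ of these open edges such that $T\cup\Gamma_1\cup\Gamma_2$ separates $z$ from the faces outside $B(z,k)$. The latter faces form a connected set. By the duality of minimal cuts and cycles, $T$ becomes a simple cycle when $\Gamma_1$, $\Gamma_2$ and the boundary of $\Z_L^2$ are contracted. This cycle visits at most two contracted vertices. So $T$ consists of at most two open paths in $\Z_L^2$. Choose $v_1,v_2$ so that each of these paths contains one of them.

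Suppose that $\sigma(v_1)=\sigma(v_2)$. Give this color to all vertices of $\Gamma_1\cup\Gamma_2$, open the edges of $\Gamma_1\cup\Gamma_2$, and close all edges that are no longer monochromatic. These are at most $100s$ changes. The edges of $T$ remain open, so the dual cluster of $z$ now lies in $B(z,k)$. The $k$-arm is still present, since only edges of $\Gamma$ were opened. This proves the claim.

\smallskip
\emph{Finding a cut.} Let $y\in B(x,R)$ have a $4R$-arm. Then every face in its dual cluster has a $2R$-arm.

Suppose first that no deep face is joined to $y$ by a dual path within $B(y,R)$. Choose $k\in\{R/2,R\}$ such that every side of $\Z_L^2$ either touches $B(y,k)$ or has distance greater than $3s_0+1$ from it. Then $\Gamma$ is a path with both ends on the boundary. Only its first and last $3s_0+1$ edges can border $\mathcal K$. So $(y,k)$ can be cut, with $s=s_0$.

Otherwise let $y_0\in B(y,R)$ be a deep face in the dual cluster of $y$. Starting from $Y_0=\{y_0\}$, we construct sets $Y_j$ of faces in this cluster. Their mutual distances will be greater than $2s_j$, and $B(z,s_j)\subset B(y_0,s_0)$ will hold for $z\in Y_j$.

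Given $Y_j$ with $j<m$, put $s=s_{j+1}$. Take at least $4s/9$ radii $k\in[s^2/10,s^2-s]$ with spacing $2s+1$. If $(z,k)$ can be cut for some $z\in Y_j$ and one of these radii, we are done. If not, then for each such pair the set $\mathcal K$ contains three faces at distance $k$ from $z$ whose mutual distances exceed $2s$. Let $Y_{j+1}$ consist of all these faces. Then
\[
|Y_{j+1}|\,s_{j+1}\ge\tfrac43\,|Y_j|\,s_j .
\]
If the construction reaches $Y_m$, then $\mathcal T(y_0)$ occurs, and any two vertices satisfy (ii).
\end{proof}

\subsection{Proof of Theorem \ref{th:interface}}

Put $\delta'=\delta/338$, choose $\theta$ with $2e^{-\theta\delta'}\le1/100$, and take $R$ from Lemma~\ref{lem:bad} with $\eps=e^{-\theta}$. Partition the faces into $R\times R$ \emph{cells}, truncated at the boundary. Choose a face $z$ in each cell, and call the cell \emph{bad} if $\mathcal B_z$ occurs. We consider only cells within distance $\ell$ of $U=B(x,r-w/2)$. Split them into $169$ classes by their coordinates modulo $13$.

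For every face counted by $M(U)$ choose an $\ell$-arm, stopped when it first reaches distance $\ell$. Let $\cC(A)$ be the set of cells met by these arms. Then $M(U)\le R^2|\cC(A)|$. Moreover, $\cC(A)$ belongs to the family $\mathfrak F$ of sets of cells all of whose connected components have at least $\ell/R$ cells. Define
\[
Z_j=\max_{\cC\in\mathfrak F}\bigl(\#\{\text{bad cells of class $j$ in }\cC\}-\delta'|\cC|\bigr).
\]
By Lemma~\ref{lem:bad}(ii) and fairness, each cell of $\cC(A)$ is bad with probability at least $\delta$ under $g\nu$, given $A$. Therefore
\begin{equation}\label{eq:cells}
\frac\delta2\,\nu\bigl[g\,|\cC(A)|\bigr]\le\sum_{j=1}^{169}\nu[gZ_j].
\end{equation}

Let $W_j\subset\La$ be the union of the boxes $B(z,5R)$ of class $j$. Given $\cG_{W_j}$, the configurations in these boxes are independent under $\nu$, and their laws belong to a finite family. In each box, alternate resampling of colors and edges is irreducible, because the empty edge set is compatible with every coloring. Lemma~\ref{lem:tensor} gives $\Ent(g|\cG_{W_j})\le C\,\Pi_\La(g)$.

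At most $16^k$ connected sets of $k$ cells contain a given cell. By Lemma~\ref{lem:bad}(i),
\[
\nu\bigl[e^{\theta Z_j}\,\big|\,\cG_{W_j}\bigr]\le\sum_{\cC\in\mathfrak F}\bigl(2e^{-\theta\delta'}\bigr)^{|\cC|}
\le\exp\Bigl(|\La|\sum_{k\ge\ell/R}(0.16)^k\Bigr)\le e^{\eps_\ell}.
\]
Now \eqref{eq:entineq} yields $\theta\,\nu[gZ_j]\le C\,\Pi_\La(g)+\eps_\ell$, and \eqref{eq:cells} completes the proof. \qed

\section{Loss of entropy in one step}\label{sec:loss}

We now bound the whole entropy in a box by $\Pi_\La$. We then draw the consequences that are needed for cutoff, and we prove Theorem~\ref{th:gap}.

\subsection{Technical lemmas}

The first lemma transfers Theorem~\ref{th:dual} to $\mu$. Its proof begins with the spin/edge factorization argument of \cite{BCPSV}, applied to the dual model.

\begin{lemma}\label{lem:factor}
Let $f$ be a density. Let $W\subset U$ be sets of faces with $B(z,\ell+1)\subset U$ for all $z\in W$.
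\begin{itemize}
\item[(i)] If $U$ is a union of grid squares and $\mathcal F$ is a partition of $E_U$, then
\[
D_W(f)\le C\sum_{F\in\mathcal F}D_F(f)+C\,\mu[fM(U)].
\]
\item[(ii)] If $U$ is a square of side at most $\ell^{300}$, then there is $\bar f\ge0$ that ignores $W$, with $\mu\bar f\le1$ and
\[
\|f-\bar f\|_1\le C|U|^2\max_z\|f-\mu_zf\|_1+\eps_\ell .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the reference measure $\nu^\dag$. Let $\tau_{\rm out}$ be the coloring of the faces outside $U$ and of the outer face. Let $\cO$ be generated by $\tau_{\rm out}$ and $A\setminus E_U$, and put $g=\nu^\dag[f|\cO,\tau]$.

Let $Z$ be the set of edges in $E_W$ that border a face from which a dual path of $A\cup E_W$ leaves $U$. This set depends only on $A\setminus E_W$, and $|Z|\le4M(U)$. Let $m_A$ be the law of $\tau_{\rm out}$ given $A$. If a dual path starts at a face outside $U$, the first edge of $E_W$ that it crosses lies in $Z$. Hence
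\begin{equation}\label{eq:mA}
m_{A\cup Z}=m_{A\cup E_W}\qquad\text{and}\qquad m_A\le q^{|Z|}m_{A\cup E_W}.
\end{equation}

(i) We have $\Ent(f|\cO)=\Ent(f|\cO,\tau)+\Ent(g|\cO)$. By Theorem~\ref{th:dual}(ii) and convexity,
\[
\Ent(g|\cO)\le C\bigl(\Ent(f|\cO,\tau_{\rm even})+\Ent(f|\cO,\tau_{\rm odd})\bigr).
\]
Given $\cO$ and $\tau_{\rm even}$, the pairs $(\tau(z),A\cap E_{\{z\}})$ for odd $z\in U$ and the remaining edges of $E_U$ are independent. Since $f$ depends only on $A$, Lemma~\ref{lem:tensor} gives $\Ent(f|\cO,\tau_{\rm even})\le C\Ent(f|\cO,\tau)$. The same holds for the other parity. The edges are independent given $\tau$, so
\[
\Ent(f|\cO)\le C\Ent(f|\cO,\tau)\le C\sum_F\Ent(f|\tau,A\setminus F)\le C\sum_FD_F(f).
\]

By the chain rule,
\[
D_W(f)=\Ent(f\,|\,A\setminus E_W,\tau_{\rm out})+H(\tau_{\rm out}\,|\,A\setminus E_W).
\]
The first term is at most $\Ent(f|\cO)$. By \eqref{eq:mA}, the conditional law of $\tau_{\rm out}$ in the second term is at most $q^{|Z|}m_{A\cup E_W}$. By \eqref{eq:mA} and finite energy, its reference law is at least $c^{|Z|}m_{A\cup E_W}$. So the second term is at most $C\mu[f|Z|]$.

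(ii) Put $\delta=\max_z\|f-\mu_zf\|_1$. Resampling one edge given $\tau$ changes $f$ by at most $2\delta$ in $L_1$, so $\|f-g\|_1\le2|E_U|\delta$. The function $g$ is within $\delta$ of $\nu^\dag[\mu_zf|\cO,\tau]$, which does not depend on $\tau(z)$. Hence a heat-bath step for $\tau$ on $U$ changes $g$ by at most $2\delta$.

Let $g_0=\nu^\dag[f|\cO]$. After $C|U|^2$ steps, Theorem~\ref{th:dual}(i) gives
\[
\|g-g_0\|_1\le C|U|^2\delta+\tfrac12\|g-g_0\|_1 .
\]
Thus $\|f-\nu^\dag[g_0|A]\|_1\le C|U|^2\delta$. Put $\bar f=\ind(Z=\varnothing)\,\nu^\dag[g_0|A]$. By \eqref{eq:mA} this function ignores $W$.

Given $\cO$, the law of $A\cap E_U$ is $\mu(\,\cdot\,|A\setminus E_U=\varnothing)$, conditioned on an increasing event, namely that differently colored outside faces are not joined in the dual. The FKG inequality and Theorem~\ref{th:decay} give $\nu^\dag(Z\ne\varnothing|\cO)\le\eps_\ell$. This proves (ii).
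\end{proof}

Next we describe the dynamics at well-separated edges. For an edge $e$, choose a face $z$ that it borders and put $\La_e=B(z,\ell+1)$. Consider the graph $(A\cap E_{\La_e})\setminus e$. We call $e$ \emph{regular} in two cases.
\begin{itemize}
\item The endvertices of $e$ are connected in this graph. Then let $Y_e$ be a constant.
\item They are not connected, and the cluster $C_e$ of one of them avoids $X_{\La_e}$. If both clusters do, choose one by a fixed rule. Then let $Y_e$ be the color of $C_e$.
\end{itemize}
By (P1), an irregular edge borders a face with an $\ell$-arm.

A set $F$ of edges is \emph{sparse} if their mutual distances exceed $10\ell$. Every set of edges can be partitioned into $C\ell^2$ sparse sets. For sparse $F$, the set $F_0$ of its regular edges and the sets $C_e$ are determined by $A\setminus F$. Let $\cH$ be generated by $A\setminus F_0$ and the colors outside the sets $C_e$. The definition of $\nu$ gives:
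\begin{itemize}
\item[(R)] Given $\cH$, the pairs $(Y_e,A\cap\{e\})$, $e\in F_0$, are independent under $\nu$ and satisfy the assumptions of Lemma~\ref{lem:tensor}. The edge $e$ is open with probability $p$ in the first case and $p/(p+q(1-p))$ in the second, whatever the given colors are.
\end{itemize}

\subsection{The result}

\begin{theorem}\label{th:loss}
Fix $\delta>0$. Let $\La$ be admissible, let $g$ be $\delta$-fair, and let $f=\nu[g|A]$. Then
\[
D_{\La'}(f)\le C\ell^2\,\Pi_\La(g)+\eps_\ell .
\]
\end{theorem}

\begin{proof}
Let $U$ be the union of the grid squares within distance $\ell+1$ of $\La'$, and let $F\subset E_U$ be sparse. The chain rule and finite energy give
\[
D_F(f)\le C\mu\bigl[f\,|F\setminus F_0|\bigr]+H(A\cap F_0\,|\,A\setminus F_0).
\]
By (R), \eqref{eq:convex} and Lemma~\ref{lem:tensor},
\[
H(A\cap F_0\,|\,A\setminus F_0)\le H(A\cap F_0\,|\,\cH)\le\Ent(g|\cH)\le C\,\Pi_\La(g).
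\]
Sum over a partition of $E_U$ into $C\ell^2$ sparse sets. With $\La=B(x,r)$, Lemma~\ref{lem:factor}(i) gives
\[
D_{\La'}(f)\le C\ell^2\,\Pi_\La(g)+C\mu\bigl[fM(B(x,r-w/2))\bigr].
\]
Now apply Theorem~\ref{th:interface}.
\end{proof}

The following corollary is the source of the constant $\log\frac q{q-1}$.

\begin{corollary}\label{cor:drop}
Fix $0<\alpha<1/q$. Let $\La$ be admissible, and let $f$ be a density with $N_\La(f)\le e^I$, where $I\ge\ell^5$. Then $Pf=\alpha f_1+(1-\alpha)f_2$ for densities $f_1,f_2$ with
\[
\log N_{\La''}(f_1)\le\bigl(1-\tfrac12\ell^{-3}\bigr)I,\qquad \log N_{\La''}(f_2)\le I+2 .
\]
\end{corollary}

\begin{proof}
Put $J=(1-\ell^{-3})I$ and $G=\{Pf>e^J\mu_{\La''}Pf\}$. It suffices to show that $\mu[\ind_GPf]\le1-\alpha$. Indeed, we may then let $f_1$ be the normalization of $\ind_{G^c}Pf$. This gives $N_{\La''}(f_1)\le e^J/\alpha$, while $0\le f_2\le2Pf$ is controlled by Lemma~\ref{lem:N}.

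By Markov's inequality, $\mu_{\La''}(G)\le e^{-J}$. Lemma~\ref{lem:N} then gives
\begin{equation}\label{eq:G}
\mu[\ind_GP\ph]\le2e^{-J}\qquad\text{for every density $\ph$ that ignores $\La'$.}
\end{equation}

Suppose that $\mu[\ind_GPf]>1-\alpha$, and put $\delta=(1/q-\alpha)/2$. The set $\{A:P(A,G)\ge1-1/q+\delta\}$ then has probability at least $\delta$ under $f\mu$. Let $f_0\le f/\delta$ be the density obtained by conditioning on this set. Draw $A$ from $f_0\mu$, and perform a step $A\to\sigma\to A'$ conditioned on $A'\in G$. The density of $(\sigma,A)$ is
\[
g(\sigma,A)=f_0(A)\,\frac{\nu(G|\sigma)}{P(A,G)}\le2f_0(A).
\]
Given $A$, an event of probability at least $1/q$ meets $\{A'\in G\}$ in probability at least $\delta$. So $g$ is $\delta$-fair. Also $\nu[g|A]=f_0$ and $\Ent(g|A)\le\log2$.

We compare this experiment with an unconditioned step started from $\ph=S_\La f/N_\La(f)$. The relative entropy of the pair $(\sigma,A')$ is at least $J-\log2$, by \eqref{eq:G}. It exceeds the relative entropy of $\sigma$ by
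\[
\nu\Bigl[g\log\frac1{\nu(G|\sigma)}\Bigr]\le\log\nu\Bigl[\frac g{\nu(G|\sigma)}\Bigr]\le\log2 .
\]
So the relative entropy of $(\sigma,A\setminus E_\La)$ is at least $J-\log4$. That of $(\sigma,A)$ is at most $I+\log(2/\delta)$. Since $\ph$ ignores $\La$, the difference of these two is $\Ent(g|\sigma,A\setminus E_\La)$. Hence $\Pi_\La(g)\le\ell^{-3}I+C$, and Theorem~\ref{th:loss} gives $D_{\La'}(f_0)\le CI/\ell$.

On the other hand, $\mu[\ind_GPf_0]\ge1/2$. Data processing and \eqref{eq:G} give
\[
D_{\La'}(f_0)\ge\KL(Pf_0\,|\,P\mu_{\La'}f_0)\ge J/2-2\log2 .
\]
For large $\ell$ this is a contradiction.
\end{proof}

The next lemma shows that after one step a density depends only weakly on most parts of the box.

\begin{lemma}\label{lem:few}
Let $\La$ be admissible, and let $f$ be a density with $N_\La(f)\le e^I$, where $I\ge1$. Then
\[
\sum_{e\in E_{\La''}}D_{\{e\}}(Pf)+\mu[M(\La'')Pf]\le C\ell^2I .
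\]
\end{lemma}

\begin{proof}
Let $U$ be the set of faces within distance one of $\La''$. Jensen's inequality, Lemma~\ref{lem:N} and \eqref{eq:moment} give $\mu[M(U)Pf]\le C\ell^2I$. By finite energy, this also bounds the total contribution to the sum from configurations in which $e$ is irregular. It remains to show that the regular edges of a sparse set $F\subset E_{\La''}$ contribute at most $CI$.

The coloring and the new edge set have joint density $g=\nu[f|\sigma]$. This is at most $e^I$ times a density that depends only on the colors on $X_\La$. Hence $\Ent(g|\cH)\le I$.

Condition on $\cH$. Under both $g\nu$ and $\nu$, the set $A\cap F_0$ can be generated as follows. Let $T$ contain each edge of $F_0$ with probability $p$, independently of each other and of the $Y_e$. Then open the monochromatic edges of $T$. By (R), \eqref{eq:convex} and data processing, the contribution of $e$ is at most
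\[
H\bigl(A\cap\{e\}\,\big|\,\cH,A\setminus e\bigr)\le H\bigl(Y_e\,\big|\,\cH,T\setminus e,Y_{T\setminus e}\bigr).
\]
The sum of the right-hand sides equals $(1-p)^{-1}$ times the average over $T$ of $\sum_{e\notin T}H(Y_e|\cH,Y_T)$. The $Y_e$ are independent under the reference measure. So \eqref{eq:convex} and the chain rule bound the last sum by $\Ent(g|\cH)$.
\end{proof}

\subsection{Application to the spectral gap}

The doubling argument below is of the kind used for local dynamics in \cite{AH,MO}.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
We have already seen that $\rho_1,\rho_2\le\rho_0$. Let
\[
b(T)=\max_x\,\max_f\,\|P^Tf-\mu_xP^Tf\|_1 ,
\]
where $f$ ranges over all densities. Then $\|(1-\mu_x)P^Th\|_1\le b(T)\|h\|_1$ for every function $h$. Applying this to a non-constant eigenfunction gives $1-\lambda(P)\le\liminf_Tb(T)^{1/T}$.

\smallskip
\emph{An initial bound.} Let $\La$ be admissible and $\Pi=\Pi_\La(f)$. By \eqref{eq:KLP}, the chain rule and data processing,
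\[
D_{\La''}(Pf)\le\KL(Pf|P\mu_\La f)+\eps_\ell\le D_\La(f)-\Pi+\eps_\ell .
\]
The same argument for $\La'$, followed by Theorem~\ref{th:loss}, gives $D_{\La''}(Pf)\le D_{\La'}(f)+\eps_\ell\le C\ell^2\Pi+\eps_\ell$. Together these yield
\[
D_{\La''}(Pf)\le(1-c\ell^{-2})\,D_\La(f)+\eps_\ell .
\]
Iterate this $T$ times with $\ell=\lceil T^{1/3}\rceil$, starting from $\La=B(x,2wT)$. The initial entropy is at most $C|\La|$. By Pinsker's inequality,
\begin{equation}\label{eq:initial}
b(T)\le e^{-cT^{1/3}}\qquad\text{for large $T$ and all $L\ge L(T)$.}
\end{equation}

\emph{Doubling.} Now take $\ell=T^2$, so that $Tw=T^7$. If $T^7\le L/5$, let $W=B(x,T^7)$, and let $U$ be a square of side at most $3T^7$ that contains $B(x,T^7+\ell+1)$. Otherwise let $W=U$ be the set of all faces.

Lemma~\ref{lem:factor}(ii) gives $P^Tf=\bar f+h$, where $\bar f$ ignores $W$ and $\|h\|_1\le CT^{28}b(T)+\eps_\ell$. We have $\|(1-\mu_x)P^T\bar f\|_1\le\eps_\ell$. This follows from $T$ applications of Lemma~\ref{lem:N} in the first case, and $\bar f$ is constant in the second. So there are $C_1\ge1$ and $T_1$ such that, for all $L$,
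\[
b(2T)\le C_1T^{28}\,b(T)^2+e^{-cT^2}\qquad(T\ge T_1).
\]
Put $y(T)=\max\{2^{29}C_1T^{28}b(T),e^{-T}\}$. After enlarging $T_1$, we get $y(2T)\le y(T)^2$, and hence
\begin{equation}\label{eq:finite}
1-\lambda(P)\le y(T)^{1/T}\qquad(T\ge T_1).
\end{equation}
By \eqref{eq:initial}, there is a fixed $T$ with $y(T)\le1/2$ for all large $L$. The chain is ergodic for each of the finitely many other $L$. Thus $\rho_0<1$.

\smallskip
\emph{Large $\beta$.} The constants in \eqref{eq:finite} come only from Theorems~\ref{th:decay} and~\ref{th:dual}(i), so they are uniform for large $\beta$. An open edge stays open with probability $p$, and a closed edge opens with probability at least $p/q$. So an edge is closed at time $T$ with probability at most $(1-1/q)^T+q(1-p)$. Under any conditional law of $\mu$ it is closed with probability at most $q(1-p)$. Therefore
\[
b(T)\le8(1-1/q)^T+16q(1-p).
\]
Insert this in \eqref{eq:finite}, and let first $\beta\to\infty$ and then $T\to\infty$.
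\end{proof}

\section{Cutoff in two dimensions}\label{sec:cutoff}

In this section we prove Theorem~\ref{th:main}. All times satisfy $t\le C_0\log L$ for a fixed $C_0$. The factors $L^{o(1)}$ are uniform in the time, the face and the initial law.

\subsection{Densities of moderate size}

Let $\ell=\lceil\log^2L\rceil$. Fix a face $x$, let $d=d(x)$ be the largest type of $B(x,\ell^{14})$, and put $\rho=\max\{\rho_d,1/2\}$. We use the nested boxes
\[
\La_i=B\bigl(x,(\ell-i+1)\ell^{12}\bigr),\qquad i=1,\dots,\ell .
\]
If a density $\ph$ ignores $\La_i=B(x,r)$, define $\ph^{[0]}=\ph$ and $\ph^{[s]}=S_{B(x,r-sw)}P\ph^{[s-1]}$. For $s\le t$ the function $\ph^{[s]}$ ignores $B(x,r-\ell^4)$, and Lemma~\ref{lem:N} gives
\begin{equation}\label{eq:envelope}
\ph^{[s]}\ge P^s\ph,\qquad\|\ph^{[s]}-P^s\ph\|_1\le\eps_\ell .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $i<\ell$, and let $\ph$ be a density that ignores $\La_i$. If $|h|\le\ph$ and $\mu_{\La_{i+1}}h=0$, then $P^th=h^\sharp+h^\flat$ with
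\[
\mu\bigl[(h^\sharp)^2/\ph^{[t]}\bigr]\le L^{o(1)}\rho^{2t},\qquad\|h^\flat\|_1\le3L^{-20}.
\]
\end{lemma}

\begin{proof}
Let $\La_i=B(x,r)$ and $\La^\circ=B(x,r-\lfloor\ell^{12}/2\rfloor)$. Inside $B(x,r-\ell^{11})\setminus\La^\circ$ choose $\ell^5$ concentric rings of width $\ell^6$, at distance $\ell^6$ from each other.

\smallskip
\emph{Step 1: splitting into functions that ignore a ring.} Put $h_0=h$. Suppose that $|h_s|\le2^s\ph^{[s]}$ and $\|h_s\|_1>L^{-20}$. Consider the two densities proportional to $2|h_s|\pm h_s$. Lemma~\ref{lem:few} applies to each such density $f$, in the box $B(x,r-sw)$ and with $I=\ell$.

For each ring $W$, apply Lemma~\ref{lem:factor}(i) to $Pf$. Take for $U$ the union of the grid squares within distance $\ell+1$ of $W$, and partition $E_U$ into single edges. Summing over the rings gives $\sum_WD_W(Pf)\le C\ell^3$. So one ring satisfies $D_W(Pf)\le C\ell^{-2}$ for both densities. For this ring put
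\[
\psi_{s+1}=\mu_WPh_s,\qquad h_{s+1}=Ph_s-\psi_{s+1}.
\]
Both functions are bounded in absolute value by $2^{s+1}\ph^{[s+1]}$. By Pinsker's inequality, $\|h_{s+1}\|_1\le C\ell^{-1}\|h_s\|_1$.

We therefore reach $\|h_k\|_1\le L^{-20}$ after $k=o(\log L)$ steps. If $t\le k$, the lemma holds with $h^\sharp=P^th$, since $\rho\ge1/2$. Otherwise
\[
P^th=\sum_{s=1}^kP^{t-s}\psi_s+P^{t-k}h_k .
\]

\emph{Step 2: a function that ignores a ring.} Let $\psi_s$ ignore $B(x,r_2)\setminus B(x,r_1)$. It is a function of the inner and the outer edges, so we can apply $Q$ to the former and $Q'$ to the latter. Since $Q'\ph^{[j]}\le\ph^{[j+1]}$, we have
\[
|(Q\otimes Q')^j\psi_s|\le2^s\ph^{[s+j]} .
\]
By Lemma~\ref{lem:local} and linearity, $P$ and $Q\otimes Q'$ agree on these functions wherever $M(B(x,r_2))=0$. By \eqref{eq:moment}, the complement of this event has measure $\eps_\ell$ under each $\ph^{[j]}\mu$. So $P^{t-s}\psi_s$ is within $\eps_\ell$ in $L_1$ of $\chi_s=(Q\otimes Q')^{t-s}\psi_s$.

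Fix the edges outside $E_{B(x,r_2-(t-s)w)}$. This fixes the value of $\ph^{[t]}$. It also gives $\chi_s=Q^{t-s}a$ for a function $a$ of the edges in $E_{B(x,r_1)}$, with $|a|\le2^s\ph^{[t]}$. Put $\bar\chi_s=\mu^{(d)}a$. This is a function of the fixed edges, so it ignores $\La^\circ$. By (M) and \eqref{eq:Ltwo},
\[
\mu\bigl[(\chi_s-\bar\chi_s)^2/\ph^{[t]}\bigr]\le2\cdot4^s\bigl(\rho^{2(t-s)}+\eps_\ell\bigr)\le L^{o(1)}\rho^{2t}.
\]
Define $h^\sharp=(1-\mu_{\La^\circ})\sum_s(\chi_s-\bar\chi_s)$. Since $\ph^{[t]}$ ignores $\La^\circ$, this function satisfies the required bound. It is within $2L^{-20}+\eps_\ell$ of $(1-\mu_{\La^\circ})P^th$ in $L_1$.

\smallskip
\emph{Step 3: the conditional mean.} Let $b$ ignore $\La^\circ$, with $|b|\le1$. Then $(Q')^tb$ ignores $\La_{i+1}$, so it is orthogonal to $h$. Hence
\[
\mu[b\,P^th]=\sum_{j<t}\mu\bigl[(P^{t-j-1}h)\,(P-Q')(Q')^jb\bigr].
\]
By Lemma~\ref{lem:local}, \eqref{eq:envelope} and \eqref{eq:moment}, the right-hand side is $\eps_\ell$. Thus $\|\mu_{\La^\circ}P^th\|_1\le\eps_\ell$, which completes the proof.
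\end{proof}

In view of \eqref{eq:poincare}, we measure the local distance to equilibrium by
\[
\mathcal V_x(f)=\bigl\|\sqrt f-\mu_x\sqrt f\bigr\|_2^2 .
\]
This is a convex function of $f$, and it is at most one for densities. Put $\ell_1=\lceil(\log L)^{1/10}\rceil$ and $K=2\ell\exp(\ell_1^5)=L^{o(1)}$. We call a density $f$ \emph{tame} if $f\le K\mu_{\La_i}f$ for all $i$.

\begin{lemma}\label{lem:tame}
If $f$ is tame, then $\mathcal V_x(P^tf)\le L^{o(1)}\rho^{2t}+L^{-19}$.
\end{lemma}

\begin{proof}
Put $u=P^tf$ and $g_i=(\mu_{\La_i}f)^{[t]}$. Every $g_i$ ignores $x$. Apply Lemma~\ref{lem:linear} with $\ph=\mu_{\La_i}f$ and $h=(f-\mu_{\La_{i+1}}f)/K$. Together with \eqref{eq:envelope}, this gives $u-g_{i+1}=h_i^\sharp+h_i^\flat$ with
\[
\mu\bigl[(h_i^\sharp)^2/g_i\bigr]\le L^{o(1)}\rho^{2t},\qquad\|h_i^\flat\|_1\le4KL^{-20}.
\]

At each configuration let $i$ be the first index with $g_{i+1}\ge g_i/2$, and put $g=g_{i+1}$. Then
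\[
(\sqrt u-\sqrt g)^2\le\min\Bigl\{|u-g|,\frac{(u-g)^2}g\Bigr\}\le\frac{8(h_i^\sharp)^2}{g_i}+2|h_i^\flat| .
\]
If there is no such index, put $g=0$. In that case $u\le Kg_\ell\le K2^{1-\ell}g_1$. The function $g$ ignores $x$, so $\mathcal V_x(u)\le\|\sqrt u-\sqrt g\|_2^2$. Summing the bounds over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:trim}
If $f$ is a density with $\log N_{\La_1}(f)\le\ell_1^5$, then $f\ge\frac12f_1$ for some tame density $f_1$.
\end{lemma}

\begin{proof}
An \emph{$i$-atom} is a set of configurations with prescribed $A\setminus E_{\La_i}$. The function $\ph=S_{\La_1}f$ is constant on every atom. Start with $f'=f$. As long as $0<\mu_{\La_i}f'<\ph/K$ on some $i$-atom, for some $i$, set $f'=0$ on that atom.

No atom is used twice, so the total loss of mass is at most $\ell\,\mu[\ph]/K\le1/2$. At the end we have $f'\le\ph\le K\mu_{\La_i}f'$ for all $i$ wherever $f'>0$. Let $f_1$ be the normalization of $f'$.
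\end{proof}

\subsection{The upper bound}

Fix $0<\alpha<1/q$, a density $f$ and a face $x$. We write $P^tf$ as a mixture by means of independent coins with success probability $\alpha$. We apply Corollary~\ref{cor:drop} and Lemma~\ref{lem:N} at the scale $\ell_1$, to the boxes $U_s=B(x,2\ell^{13}-2s\ell_1^3)$. For $s\le t$ these are admissible at that scale and contain $\La_1$.

At time $s$ we hold a density $f^s$ and a number $I_s\ge\log N_{U_s}(f^s)$. We start with $f^0=f$ and $I_0=C|U_0|$, which is allowed by finite energy. Then we toss a coin.
\begin{itemize}
\item If $I_s>\ell_1^5$, split $Pf^s=\alpha f_1+(1-\alpha)f_2$ by Corollary~\ref{cor:drop}. On success put $f^{s+1}=f_1$ and $I_{s+1}=(1-\frac12\ell_1^{-3})I_s$. On failure put $f^{s+1}=f_2$ and $I_{s+1}=I_s+2$.
\item If $I_s\le\ell_1^5$, split $f^s=\alpha f_1+(1-\alpha)f_2$ with $f_1$ tame, by Lemma~\ref{lem:trim}. On success stop at time $s$ with the density $f_1$. On failure put $f^{s+1}=Pf_2$ and $I_{s+1}=I_s+2$.
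\end{itemize}

We always have $I_s\ge\ell_1^5/2$. A failure raises $\log I_s$ by at most $4\ell_1^{-5}$. A success that does not stop the procedure lowers it by at least $\ell_1^{-3}/2$. So the number of such successes before time $t$ is at most
\[
k=2\ell_1^3\bigl(\log I_0+4t\ell_1^{-5}\bigr)=O\bigl((\log L)^{4/5}\bigr).
\]
The probability that the procedure does not stop during the first $s\le t$ tosses is therefore at most
\[
(s+1)^k(1-\alpha)^s=L^{o(1)}(1-\alpha)^s .
\]

By construction, $P^tf$ is the expectation of a random density. This density is $P^{t-s}f_1$ with $f_1$ tame if we stop at time $s<t$, and it is $f^t$ otherwise. Convexity and Lemma~\ref{lem:tame} give
\[
\mathcal V_x(P^tf)\le L^{o(1)}\max\bigl\{1-\alpha,\rho_{d(x)}^2\bigr\}^t+L^{-19}.
\]
There are at most $L^{d+o(1)}$ faces with $d(x)=d$. Hence \eqref{eq:poincare} yields
\[
\Var_\mu\sqrt{P^tf}\le n^{o(1)}\bigl(n(1-\alpha)^t+n\rho_2^{2t}+n^{1/2}\rho_1^{2t}+\rho_0^{2t}\bigr)+o(1).
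\]

Let $t=\lceil\kappa'\log n\rceil$ with $\kappa'>\kappa$, and take $\alpha$ close enough to $1/q$. Since $\rho_0<1$, the right-hand side tends to zero. The left-hand side bounds the square of the total variation distance between $(P^tf)\mu$ and $\mu$. Therefore $\limsup\tmix(\eps)/\log n\le\kappa$ for every $\eps\in(0,1)$.

\subsection{The lower bound}

As in \cite{LS,NS}, we start the chain with many well-separated perturbations. In this subsection we use the scales $\ell_0=\lceil\log^2L\rceil$ and $\ell=\ell_0^6$.

Let $d\in\{1,2\}$. Choose $N=L^{d-o(1)}$ faces $x_i$ at mutual distances at least $\ell^7$. For $d=2$ let them have distance at least $\ell^7$ from all sides. For $d=1$ let them lie in the bottom row, at that distance from the other sides.

Let $u$ and $a$ depend only on the edges of a box of radius $3\ell$, and suppose that
\[
0\le u\le\exp(C\ell_0^5),\qquad\mu^{(d)}u=1,\qquad|a|\le1 .
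\]
Let $u_i$ and $a_i$ be their translates to $x_i$. Let $(A_t)$ be the chain started from the density $f\propto\prod_iu_i$.

\begin{lemma}\label{lem:plant}
Put $m_t=\mu^{(d)}[u\,(P^{(d)})^ta]$. For $i\ne j$,
\[
\mathbb E[a_i(A_t)]=m_t+\eps_\ell,\qquad\mathbb E[a_i(A_t)a_j(A_t)]=m_t^2+\eps_\ell .
\]
Moreover, $M(B(x_i,\ell^5))=0$ at all times up to $t$, except with probability $\eps_\ell$.
\end{lemma}

\begin{proof}
Factors $\exp(C\ell_0^5)$ are absorbed in $\eps_\ell$. By (M), the conditional mean of $u_i$ given the edges outside $E_{B(x_i,\ell^6)}$ is $1+\eps_\ell$. So $N_{B(x_i,\ell^6)}(f)\le2\max u$. The last assertion now follows from Lemma~\ref{lem:N} and \eqref{eq:moment}.

Applying Lemma~\ref{lem:local} one step at a time, we get
\[
\mathbb E[a_i(A_t)a_j(A_t)]=\mu[f\,Q^ta_i\,Q^ta_j]+\eps_\ell .
\]
By (M), applied around $x_i$ and around $x_j$, this equals $(\mu^{(d)}[u\,Q^ta])^2+\eps_\ell=m_t^2+\eps_\ell$. The first moment is treated in the same way.
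\end{proof}

\emph{The spectral terms.} Let $0<\rho<\rho_d$. Choose a local function $a$ with $\mu^{(d)}a=0$, $|a|\le1$ and
\[
\mu^{(d)}[aP^{(d)}a]\ge\rho\,\mu^{(d)}[a^2]>0 .
\]
Take $u=1+a$. Since $P^{(d)}$ is positive semidefinite, Jensen's inequality gives $m_t\ge c\rho^t$.

By Lemma~\ref{lem:plant}, the sum $\sum_ia_i(A_t)$ has mean at least $cN\rho^t-o(1)$ and variance at most $N+o(1)$. The same lemma with $u=1$ shows that under $\mu$ the sum has mean $o(1)$ and variance at most $N+o(1)$. So the total variation distance tends to one if $N\rho^{2t}\to\infty$. Letting $\rho\uparrow\rho_d$, we obtain for every $\eps\in(0,1)$
\[
\liminf_{L\to\infty}\frac{\tmix(\eps)}{\log n}\ge\frac d{4\log(1/\rho_d)},\qquad d=1,2 .
\]

\emph{The droplet term.} Take $d=2$. Let $u_i$ be the normalized indicator of the event that all edges with exactly one endvertex in the square $B(x_i,\ell_0^5)$ are closed. Let $a_i$ be the indicator that some face of $B(x_i,2\ell)$ has an $\ell_0$-arm. By Theorem~\ref{th:decay}, $\sum_ia_i=0$ with probability $1-o(1)$ under $\mu$.

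Fix $i$. Let $G_s$ be the event that each of the squares $B(x_i,2\ell_0)$ and $B(x_i,2\ell)$ has a horizontal and a vertical open crossing in $A_s$. The density $f$ ignores $B(x_i,\ell_0^5)$. For the small square, apply Lemma~\ref{lem:N} and \eqref{eq:moment} at the scale $\ell_0$. For the large square, apply Lemma~\ref{lem:plant}. This gives $\mathbb P(G_s^c)\le\eps_{\ell_0}$ for $s\le t$.

On $G_s$, the crossings of each square lie in a single cluster. Let $G_s^*$ be the event that $G_s$ occurs and these two clusters are distinct. The choice of $u$ gives $G_0^*=G_0$.

On $G_s^*$, the two clusters receive different colors with probability $1-1/q$. Suppose that they do and that $G_{s+1}$ occurs. In each square, a vertical crossing of $A_{s+1}$ meets a horizontal crossing of $A_s$, so the two have the same color. Hence $G_{s+1}^*$ occurs. By induction,
\[
\mathbb P(G_t^*)\ge(1-1/q)^t-\eps_{\ell_0}.
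\]

On $G_t^*$, the large square contains two distinct clusters of diameter at least $4\ell_0$. The dual path that separates them has diameter at least $\ell_0$, so $a_i(A_t)=1$. Thus $m_t\ge(1-1/q)^t-\eps_{\ell_0}$.

By Lemma~\ref{lem:plant}, $\sum_ia_i(A_t)$ has mean $Nm_t+o(1)$ and variance at most $Nm_t+o(1)$. It is therefore positive with probability $1-o(1)$ if $N(1-1/q)^t\to\infty$. Since $N=n^{1-o(1)}$, this shows for every $\eps\in(0,1)$ that
\[
\liminf_{L\to\infty}\frac{\tmix(\eps)}{\log n}\ge\frac1{\log\frac q{q-1}} .
\]
Together with the upper bound and Theorem~\ref{th:gap}, this proves Theorem~\ref{th:main}. \qed

\begin{remark}
The droplet term is not always the largest. Let $a$ be the number of open edges in a large finite set $F$ of edges of $\Z^2$. Its Dirichlet form for $P^{(2)}$ is at most $|F|/4$. Its variance is at least $p^2$ times the variance of the number of monochromatic edges in $F$. So $1-\rho_2$ is at most a constant divided by the specific heat, which is the bound of Li and Sokal \cite{LiS}. For $q=2$ the specific heat diverges as $\beta\downarrow\beta_c(2)$ \cite{O}, and hence $\kappa\to\infty$.
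\end{remark}

\end{document}
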